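# Finite-Time Bounds for Biased Stochastic Approximation from a Single Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Approximation (SA) is often run with a biased oracle and a mean field that is not a gradient. The main theorem of Dieuleveut, Fort, Moulines and Wai gives a finite-time bound in this setting. We give a simpler proof, with the same assumptions, step sizes and constants. The original argument estimates the interaction of the bias with the Lyapunov gradient and with the mean field separately. We treat both with one completed square. Changing the weight in that square recovers the separate lemma previously needed for gradient fields, and also gives the optimal error floor for general fields.

## I. Introduction

Stochastic Approximation goes back to Robbins and Monro [2]. It seeks a zero of a vector field that can only be observed with noise. In applications such as stochastic Expectation-Maximization (EM) and compressed optimization, the field may fail to be a gradient, or the observations may be biased. Dieuleveut, Fort, Moulines and Wai cover these situations with one non-asymptotic bound, [1, Theorem 1], which is the subject of this article.

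Bounds of this kind are obtained by summing a one-step inequality of Robbins–Siegmund type [3], as Ghadimi and Lan did for unbiased gradients [4]. The work lies in that inequality. In [1] it rests on two estimates:

- A bound on the scalar product of the bias with the Lyapunov gradient. It uses the Cauchy–Schwarz inequality, subadditivity of the square root, and $\sqrt x\le(1+x)/2$.
- A bound on the second moment of the oracle. It requires a similar estimate for the scalar product of the bias with the mean field, which is left to the reader.

The related arguments we know do not give a shorter route to the same theorem. Karimi et al. [5] and Gruffaz et al. [9] use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, which loses a factor of two in the quadratic term. The frameworks of [7], [8] take a scalar-product bound and a second-moment bound as hypotheses. The closest argument is the short one of Ajalloeian and Stich [6], which is specific to gradient fields.

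Our proof needs neither of the two estimates. Let $g$ be the Lyapunov gradient, $h$ the mean field and $s$ a rescaled step size. The only cross term involving the bias is its scalar product with $g+sh$. The Lyapunov condition makes the angle between $g$ and $h$ at least a right angle, so $\|g+sh\|^2\le\|g\|^2+s^2\|h\|^2$. After one completed square, every remaining term is bounded directly by an assumption.

The Taylor bound at the start and the summation at the end are the same as in [1]. For $h=-g$, our grouping of the cross terms already appears in [4], where the grouped term has mean zero. Completing a square is the standard Young inequality. Our contribution is to show that this one step suffices for general fields and yields the exact constants of [1].

The **first part** (Sections II and III) fixes the setting. The **second part** (Section IV-A) proves the main theorem and its fast-rate companion [1, Theorem 2]. The **third part** (Sections IV-B and IV-C) gives further consequences of the same square and is not needed for those proofs. We do not treat the almost-sure and variance-reduction results of [1].

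**Notations.** We write $\langle\cdot\,|\,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\mathbb E^{\mathcal F}$ for conditional expectation given $\mathcal F$. As in [1], $0^{-1}=\infty$ and $\infty\times0=0$.

## II. Stochastic Approximation Scheme

Let $h:\mathbb R^d\to\mathbb R^d$ (the mean field) and $H:\mathbb R^d\times\mathsf X\to\mathbb R^d$ (the oracle) be Borel maps. Given a possibly random $w_0$, random variables $X_k\in\mathsf X$ and deterministic step sizes $\gamma_k>0$, set

$$
w_{k+1}=w_k+\gamma_{k+1}H_{k+1},\qquad H_{k+1}:=H(w_k,X_{k+1}). \tag{1}
$$

With $\mathcal F_k:=\sigma(w_0,X_1,\dots,X_k)$, the conditional bias and variance are

$$
e_k:=\mathbb E^{\mathcal F_k}[H_{k+1}]-h(w_k),\qquad 
v_k:=\mathbb E^{\mathcal F_k}\big[\|H_{k+1}-\mathbb E^{\mathcal F_k}[H_{k+1}]\|^2\big].
$$

## III. Assumptions

Progress is measured by a Borel function $W:\mathbb R^d\to[0,\infty)$. The assumptions are those of [1]. We include in H1 their condition NA1, that the bias constants do not depend on $k$.

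**H1.** For all $k$, $\mathbb E[\|H_{k+1}\|^2]<\infty$. There are constants $c_\ell,\tau_\ell,\sigma_\ell^2\ge0$, $\ell\in\{0,1\}$, such that for all $w$ and $k$, almost surely,

$$
\|h(w)\|^2\le c_0+c_1W(w),\qquad \|e_k\|^2\le\tau_0+\tau_1W(w_k),\qquad v_k\le\sigma_0^2+\sigma_1^2W(w_k).
$$

**H2.** There are $\varrho>0$ and a differentiable $V:\mathbb R^d\to\mathbb R$ such that $V_\star:=\inf V>-\infty$, $\nabla V$ is $L$-Lipschitz, and $\langle\nabla V(w)\,|\,h(w)\rangle\le-\varrho W(w)$ for all $w$.

Let $c_V\in(0,\infty]$ satisfy

$$
\|\nabla V(w)\|^2\le c_V^2\,W(w)\quad\text{for all }w, \tag{2}
$$

where $c_V=\infty$ means that no such bound is assumed. Integrating $\nabla V$ along a segment gives the usual Taylor bound

$$
\big|V(w+x)-V(w)-\langle\nabla V(w)\,|\,x\rangle\big|\le\int_0^1Lt\|x\|^2\,\mathrm dt=\frac L2\|x\|^2. \tag{3}
$$

## IV. Non-asymptotic convergence bounds

### A. Finite-time bounds for SA

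Put $P:=\sqrt{c_0}+\sqrt{c_1}$ and $Q:=\sqrt{\tau_0}+\sqrt{\tau_1}$. In this notation the constants of [1] are

$$
\begin{gathered}
b_0:=\tfrac12c_V\sqrt{\tau_0},\qquad b_1:=\tfrac12c_V(Q+\sqrt{\tau_1}),\qquad
\eta_\ell:=c_\ell+\tau_\ell+\sigma_\ell^2+Q\sqrt{c_\ell}+P\sqrt{\tau_\ell},\\
\gamma_{\max}:=\frac{2(\varrho-b_1)}{L\eta_1},\qquad \omega_k:=2(\varrho-b_1)-\gamma_kL\eta_1 .
\end{gathered} \tag{4}
$$

The last assumption is condition NA2 of [1].

**NA.** $b_1<\varrho$.

**Lemma 1** (Robbins–Siegmund type inequality). *Under H1, H2 and NA, for every $k\ge0$, almost surely,*

$$
D_k:=\frac2{\gamma_{k+1}}\Big(\mathbb E^{\mathcal F_k}[V(w_{k+1})]-V(w_k)\Big)\le2b_0+\gamma_{k+1}L\eta_0-\omega_{k+1}W(w_k). \tag{5}
$$

*Proof.* Set $s:=\gamma_{k+1}L$. Write $g,h,W,e,v$ for $\nabla V(w_k),h(w_k),W(w_k),e_k,v_k$. By (3) and the identity $\mathbb E^{\mathcal F_k}[\|H_{k+1}\|^2]=\|h+e\|^2+v$,

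$$
D_k\le2\langle g\,|\,h\rangle+s\big(\|h\|^2+\|e\|^2+v\big)+2\langle g+sh\,|\,e\rangle. \tag{6}
$$

H2 bounds the first term and H1 the second. If $Q=0$, then $e=0$ and this already gives (5). Otherwise NA forces $c_V<\infty$. For any $\zeta>0$, completing the square and using $\langle g\,|\,h\rangle\le0$ gives

$$
2\langle g+sh\,|\,e\rangle\le\zeta\|g+sh\|^2+\zeta^{-1}\|e\|^2\le\zeta\|g\|^2+\zeta s^2\|h\|^2+\zeta^{-1}\|e\|^2. \tag{7}
$$

Take $\zeta:=Q/(c_V+sP)$, so that $\zeta c_V\le Q$, $\ \zeta s\sqrt{c_\ell}\le Q$ and $\zeta^{-1}\sqrt{\tau_\ell}\le c_V+sP$. By (2) and H1, the right-hand side of (7) is, term by term, at most

$$
Qc_VW+sQ(\sqrt{c_0}+\sqrt{c_1}\,W)+(c_V+sP)(\sqrt{\tau_0}+\sqrt{\tau_1}\,W).
$$

Inserting this in (6) gives $D_k\le-2\varrho W+2(b_0+b_1W)+s(\eta_0+\eta_1W)$ by (4). This is (5). ∎

No moment of $w_0$ is needed here. Indeed $V$ is bounded below, and (6) can be computed on each $\mathcal F_k$-measurable event $\{\|w_k\|\le n\}$.

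> **Theorem 1** ([1, Theorem 1]). *Under H1, H2 and NA, let $\gamma_k\in(0,\gamma_{\max})$ for all $k$. For every $T\ge1$,*
> $$
> \sum_{k=0}^{T-1}\frac{\gamma_{k+1}\omega_{k+1}}{\sum_{j=1}^{T}\gamma_j\omega_j}\,\mathbb E[W(w_k)]\le\frac{2(\mathbb E[V(w_0)]-V_\star)+L\eta_0\sum_{k=1}^T\gamma_k^2+2b_0\sum_{k=1}^T\gamma_k}{\sum_{j=1}^T\gamma_j\omega_j}.
> $$

*Proof.* Let $\Delta_k:=\mathbb E[V(w_k)]-V_\star\in[0,\infty]$. Since $\omega_{k+1}>0$, Lemma 1 gives

$$
2\Delta_{k+1}+\gamma_{k+1}\omega_{k+1}\mathbb E[W(w_k)]\le2\Delta_k+2b_0\gamma_{k+1}+L\eta_0\gamma_{k+1}^2 .
$$

If $\Delta_0=\infty$ there is nothing to prove. Otherwise all terms are finite by induction. Sum over $k<T$, drop $\Delta_T\ge0$, and divide by $\sum_j\gamma_j\omega_j$. ∎

**Faster rate.** When $V=W$, the last iterate can be bounded. The proof in [1] unrolls the recursion and estimates two sums of products with an auxiliary lemma. A direct induction, in the classical manner of [10, Theorem 4.7], avoids both sums. It also shows that the monotonicity of the steps assumed in [1] is unnecessary.

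> **Theorem 2** ([1, Theorem 2]). *Suppose that H1, H2 and NA hold with $V=W$. Set $a:=\varrho-b_1$ and $\lambda_k:=1-\gamma_k\omega_k/2$. If $\gamma_k\le\gamma_{\max}/2$ and $\gamma_k/\gamma_{k+1}\le1+a\gamma_{k+1}/4$ for all $k\ge0$, then for all $k\ge0$,*
> $$
> \mathbb E[W(w_k)]\le\lambda_1\cdots\lambda_k\,\mathbb E[W(w_0)]+u_k,\qquad u_k:=\frac{2(b_0+L\eta_0\gamma_k)}a .
> $$

*Proof.* The claim is trivial if $W\equiv0$. Otherwise all $\lambda_k$ are non-negative, by Lemma 2 in the Appendix. Write $\gamma:=\gamma_{k+1}$ and $r:=b_0\gamma+L\eta_0\gamma^2/2$. Lemma 1 gives

$$
\mathbb E[W(w_{k+1})]\le\lambda_{k+1}\mathbb E[W(w_k)]+r .
$$

The step-size conditions give $\lambda_{k+1}\le1-a\gamma/2$ and

$$
\lambda_{k+1}\gamma_k\le(1-a\gamma/2)(1+a\gamma/4)\gamma\le(1-a\gamma/4)\gamma .
$$

Hence $\lambda_{k+1}u_k+r\le u_{k+1}$. The claim holds at $k=0$, so it follows by induction. ∎

### B. Other choices of the weight

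The weight $\zeta$ in Lemma 1 was chosen to match (4). Two other choices are useful.

**Gradient fields.** Suppose $h=-\nabla V$ and $s\le1$, so that $g+sh=(1-s)g$. For $s<1$, use the first inequality of (7) with $\zeta=1/(1-s)$. For $s=1$, the cross term vanishes. In both cases (6) becomes

$$
D_k\le-\|g\|^2+\|e\|^2+sv\le\tau_0+s\sigma_0^2-(\varrho-\tau_1-s\sigma_1^2)W .
$$

This is the second Robbins–Siegmund type inequality of [1], which has its own proof in the appendix there. It is a variant of [6, Lemma 2].

**Error floor.** The analogous choice works for general fields, and it does not require NA.

**Proposition 1.** *Under H1 and H2 with $c_V<\infty$, set $\theta:=c_V^2/\varrho$. Take a constant step $\gamma$ with $s:=\gamma L<\theta$, and let*

$$
\alpha:=\frac{\theta(\varrho-sc_1)}{\theta-s}-\theta\tau_1-s\sigma_1^2,\qquad 
\beta:=\frac{\theta sc_0}{\theta-s}+\theta\tau_0+s\sigma_0^2 .
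$$

*If $\alpha>0$, then for every $T\ge1$,*

$$
\frac1T\sum_{k=0}^{T-1}\mathbb E[W(w_k)]\le\frac{2\Delta_0}{\alpha\gamma T}+\frac\beta\alpha .
$$

*Proof.* Insert the first inequality of (7) in (6) and expand $\|g+sh\|^2$:

$$
D_k\le(1+\zeta s)\big(2\langle g\,|\,h\rangle+s\|h\|^2\big)+\zeta\|g\|^2+(s+\zeta^{-1})\|e\|^2+sv .
$$

Take $\zeta:=1/(\theta-s)$, so that $1+\zeta s=\theta\zeta$ and $s+\zeta^{-1}=\theta$. Since $\|g\|^2\le\theta\varrho W$, H1 and H2 give $D_k\le\beta-\alpha W$. Now sum as in the proof of Theorem 1. ∎

If $c_V\sqrt{\tau_1}<\varrho$, then $\alpha>0$ for small $\gamma$, however large $\tau_0$ is. Moreover,

$$
\lim_{\gamma\to0}\frac\beta\alpha=B_\star:=\frac{c_V^2\tau_0}{\varrho^2-c_V^2\tau_1}.
$$

For small $\tau_0$ this floor has order $\tau_0$. The corresponding floor in Theorem 1 is $b_0/(\varrho-b_1)$, which has order $\sqrt{\tau_0}$.

No smaller floor can be guaranteed in terms of $(\varrho,c_V,\tau_0,\tau_1)$. To see this, we rescale the tightness example given for gradients in [6]. Take $d=1$ and

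$$
V(w)=\frac{w^2}2,\quad W(w)=\frac{w^2}{c_V^2},\quad h(w)=-\frac w\theta,\quad H(w,x)=h(w)+\sqrt{\tau_0+\tau_1W(w)} .
$$

Then H1, H2 and (2) hold with the prescribed constants. Since $\tau_0+\tau_1B_\star=\varrho^2B_\star/c_V^2$, the oracle vanishes at $w_0=c_V\sqrt{B_\star}$. Starting there, $W(w_k)=B_\star$ for every $k$ and every choice of steps.

### C. Application to the examples

*1) Compressed SA.* The Gauss–Southwell method for an $L$-smooth function $F$, bounded below, keeps only a coordinate of $-\nabla F$ of largest magnitude. Take $V=F$, $h=-\nabla F$ and $W=\|\nabla F\|^2$. Then $\varrho=c_V=c_1=1$, $\tau_1=1-1/d$, and the other constants in H1 are zero. Thus $\alpha=1/d$ and $\beta=0$. With $\gamma=1/(2L)$, Proposition 1 gives the bound $4dL\Delta_0/T$. In [1], the general theorem gives $32d^2L\Delta_0/T$, and the linear dependence on $d$ requires the separate gradient lemma.

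*2) Stochastic EM.* For stochastic EM with $m$ self-normalized importance samples, the mean field need not be a gradient. Under the model assumptions of [1, Section III-B], H1 and H2 hold with $c_V<\infty$ and $\tau_0,\tau_1=O(m^{-2})$. Proposition 1 then gives a floor of $O(m^{-2})$, compared with $O(m^{-1})$ from Theorem 1.

## V. Conclusions

The main finite-time bound of [1] follows from a Taylor bound, one completed square and a telescoping sum. Keeping the cross terms of the bias together removes the two separate estimates of the original proof. The general inequality, its refinement for gradients and the optimal error floor all come from that square, with different weights.

## Appendix: An elementary inequality

Iterating the recursion in Theorem 2 requires $\lambda_k\ge0$. This is used implicitly in [1], and we check that it follows from the assumptions. It plays no role in Theorem 1.

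**Lemma 2.** *Suppose that H1, H2 and NA hold with $V=W$. If $\lambda_k<0$ for some $k$, then $W\equiv0$.*

*Proof.* We have $\lambda_k=1-\gamma_k(\varrho-b_1)+\gamma_k^2L\eta_1/2$, with $b_1\ge0$ and $\eta_1\ge c_1$. So (3), H1 and H2 give, for every $w$,

$$
0\le W(w+\gamma_kh(w))\le\lambda_kW(w)+\gamma_k^2Lc_0/2 .
$$

Since $\lambda_k<0$, it follows that $M:=\sup W<\infty$. For $t>0$, the lower bound in (3) gives

$$
M\ge W(w-th(w))\ge(1+t\varrho)W(w)-t^2L(c_0+c_1M)/2 .
$$

Taking the supremum over $w$ yields $\varrho M\le tL(c_0+c_1M)/2$. Letting $t\to0$ gives $M=0$. ∎
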